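# How Many Attriters Must Be Followed Up to Detect an Effect When the Outcome Causes Attrition

Claude

*Autonomous unpublished manuscript*

**Abstract**

When treatment affects attrition only through the outcome, the average effect is identified if the treatment does nothing, but in general not otherwise. This study determines how large an effect such an experiment can miss, and how much following up attriters helps. Suppose $n$ independent units are assigned by fair coin, $m$ missing outcomes can be recovered, and the probability of attrition never exceeds one half. Suppose the remaining parents of the outcome and of attrition are measured baseline covariates, and that the outcome and each measured covariate have $k$ levels. Once $n$ exceeds a polynomial in $k$, I show that the worst-case minimum detectable effect is, up to constants depending on the graph,

$$n^{-1/2}\Big(1+\min\big\{K^{1/4},\sqrt{K/m}\big\}\Big),\qquad K=k^{t+1}.$$

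Here $t$ is the size of the smallest trek separator between the covariates that cause the outcome and those that cause attrition. Thus order $K$ follow-ups are necessary and sufficient to restore the usual rate, however large the experiment. Following up a simple random sample of attriters can require order $K^2$, and never more.

## 1 Introduction

An experiment that finds nothing is informative only if it would have found an effect of reasonable size. Attrition can remove that guarantee while leaving the usual test perfectly valid.

Martel García (2013, Remark 1) singles out the mechanism $Z\to Y^*\to R$, in which treatment $Z$ affects the outcome $Y^*$ and the outcome affects attrition $R$. He observes that the average treatment effect (ATE) is identified under the null of no effect, although identification can fail under the alternative. For problematic attrition he suggests two-stage sampling, in which a random sample of attriters is pursued until they respond. This study asks how much can be obtained from identification under the null, with and without that second stage.

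The answer depends on a feature of the graph that his two d-separation conditions do not record. Allow the mechanism to involve measured baseline covariates, related to one another by any directed acyclic graph (DAG) with hidden variables. Let $t$ be the size of the smallest *trek separator* between the covariates that cause $Y^*$ and those that cause $R$. Put $K=k^{t+1}$, where $k$ is the number of levels of the outcome and of each measured covariate.

For the model of Definition 1, in the worst case and for $n$ polynomially large in $k$, the study finds the following.

1. Without follow-up, the smallest ATE that is sure to be detected has order $K^{1/4}/\sqrt n$. The first $\sqrt K$ follow-ups do not improve this order.
2. Order $K$ follow-ups restore the rate $1/\sqrt n$, and no protocol, however adaptive, does so with fewer. Theorem 1 gives the whole trade-off.
3. It matters which attriters are pursued. A simple random sample of order $K^2$ always suffices, and there is a graph where that many are needed (Theorem 2).

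A further lower bound holds at every sample size. When $k\ge n^2$, no protocol improves on the order obtained by using just $m$ fully observed units (Corollary 1). For such finely measured outcomes, identification under the null gives no worst-case advantage.

## 2 Literature review

Graphical work on attrition has mostly concerned identification. Mohan and Pearl (2014) characterize the recovery of causal effects in a class of attrition graphs. Nabi, Bhattacharya and Shpitser (2020) characterize identification of the full law, which an edge $Y^*\to R$ rules out. Didelez, Kreiner and Keiding (2010) give conditions for testing a causal null under outcome-dependent sampling, and Hernán (2017) discusses selection bias that appears only away from the null.

Identification can be regained from a variable excluded from the attrition mechanism, under a completeness condition (d'Haultfœuille 2010). Zuo, Wang and Yang (2026) let treatment play that role, and show that a null effect remains identified when completeness fails. These results do not say how small an effect can be detected.

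Two-stage sampling goes back to Hansen and Hurwitz (1946). Coppock et al. (2017) develop it for experiments, and Levis et al. (2022) give semiparametric theory. When attrition is unrestricted, root-$n$ precision requires follow-ups in proportion to $n$ (see Example 3). I know of no earlier determination of the trade-off between $n$ and $m$ for the mechanism studied here.

The proofs borrow several ideas.

- With no covariates and no follow-up, the rate $k^{1/4}/\sqrt n$ is essentially that of distribution testing (Paninski 2008; Chan et al. 2014), and I do not claim it as new. I use Paninski's paired perturbations, and a reweighted quadratic statistic in the spirit of Valiant and Valiant (2017).
- Perturbing two mechanisms with the same hidden signs follows Robins et al. (2009).
- Trek separation and its flow formulation are due to Sullivant, Talaska and Draisma (2010), who use it to compute ranks of covariance matrices in linear Gaussian models. No linearity is assumed here.
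- Lemma 1 is a relative of the bottleneck inequalities of Evans (2012) and Finkelstein et al. (2021). Lemma 2 is the algebraic network coding argument of Koetter and Médard (2003).

## 3 Graphs, protocols and detectable effects

### 3.1 What is assumed

**Definition 1** (Outcome-driven attrition DAG). *The DAG contains $Z$, $Y^*$, $R$, measured baseline covariates $X$, and possibly unmeasured variables, such that:*

1. *$Z$ has no parents and its only child is $Y^*$;*
2. *the parents of $Y^*$ are $Z$ and a set $A\subseteq X$;*
3. *the parents of $R$ are $Y^*$ and a set $B\subseteq X$, which may overlap with $A$;*
4. *$R$ is the only child of $Y^*$, and $R$ has no children.*

*A model is a system of structural equations on this DAG with independent errors. In it, $Z$ is uniform on $\{-1,1\}$, each measured covariate takes values in $\{0,\dots,k-1\}$, $Y^*$ takes values in the $k\ge2$ equally spaced points from $-1$ to $1$, and*

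$$\pi(y,b):=P(R=0\mid Y^*=y,B=b)\ge 1/2 .$$

The graph among the covariates and unmeasured variables is arbitrary. The ATE is

$$\tau=E[Y^*\mid Z=1]-E[Y^*\mid Z=-1]=2E[ZY^*].$$

A model is *null* if the law of $Y^*$ given $(Z,A)$ does not depend on $Z$. In a null model $Z$ is independent of $(X,Y^*,R)$.

### 3.2 What the researcher can do

The researcher knows the DAG. For $n$ independent units from one model she observes $(Z,X,R)$, and also $Y^*$ when $R=0$. A *protocol* then reveals $Y^*$ for at most $m$ attriters, where $0\le m\le n$. It may be randomized, and may choose each attriter using everything seen so far. The *random protocol* draws $m$ attriters uniformly without replacement, or all of them if there are fewer.

**Definition 2** (Minimum detectable effect). *$\Delta(n,m)$ is the infimum of the $\varepsilon>0$ for which some protocol and test reject with probability at most $0.05$ in every null model, and at least $0.95$ in every model with $|\tau|\ge\varepsilon$. The same quantity for the random protocol is $\Delta_{\rm ran}(n,m)$.*

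Equivalently, $\Delta$ measures how tightly an honest 95 percent confidence interval can enclose zero, with probability $0.95$, when the treatment does nothing. Given a test, report $(-\varepsilon,\varepsilon)$ on acceptance and $[-2,2]$ otherwise. Given an interval, reject unless it lies inside $(-\varepsilon,\varepsilon)$.

Throughout, $1/0=\infty$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend at most on the number $t$ defined next.

### 3.3 Useful definitions and lemmas

**Definition 3** (Trek separation, after Sullivant, Talaska and Draisma 2010). *A trek is a pair of directed paths with a common first node, its top. Its $A$-side ends in $A$ and its $B$-side ends in $B$. Either side may be a single node. Sets $(C_A,C_B)$ of measured covariates form a trek separator if every trek meets $C_A$ on its $A$-side or $C_B$ on its $B$-side. Write*

$$t=\min\big(|C_A|+|C_B|\big),\qquad K=k^{t+1},\qquad D=k^{|A\cup B|+1}.$$

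Since $(A,\emptyset)$ is a trek separator, $K\le D$. The next two lemmas show that $k^t$ measures how much $A$ and $B$ can have in common.

**Lemma 1.** *In every model there are probability distributions $\mu,\nu$ with $P(A=a,B=b)\le k^t\mu(a)\nu(b)$ for all $a,b$.*

*Proof.* Take a smallest trek separator. Let $A(c)$ be the value of $A$ when $C_A$ is set to $c$, and $B(c')$ the value of $B$ when $C_B$ is set to $c'$. Then $A(c)$ depends only on the errors of nodes that have a directed path to $A$ avoiding $C_A$, and similarly for $B(c')$. A node of both kinds would be the top of an unblocked trek. Hence $A(c)$ and $B(c')$ are independent.

Setting variables to their actual values changes nothing, so

$$P(A=a,B=b)\le\sum_{c,c'}P(A(c)=a)\,P(B(c')=b).$$

Let $\mu$ be the average over $c$ of the law of $A(c)$, and define $\nu$ likewise. ∎

**Lemma 2.** *If $k\ge4$, the covariates can be generated so that some variable $J$ is a function of $A$, is a function of $B$, and is uniform on $L$ values, where $(k/2)^t\le L\le k^t$.*

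*Proof.* For $t=0$ take $J$ constant. Otherwise take two copies of the covariate graph, including its unmeasured nodes. Reverse the edges of the first copy, and join each of its nodes to the corresponding node of the second. Treks are the directed paths from $A$ in the first copy to $B$ in the second. Give measured nodes capacity one and unmeasured nodes infinite capacity. By the max-flow min-cut theorem there are $t$ treks such that no measured node lies on two $A$-sides or on two $B$-sides.

Treat each unmeasured node as a vector of $t$ separate nodes, and route trek $j$ through the $j$th of them. Now the $A$-sides are disjoint, and so are the $B$-sides.

Let $r$ be the largest prime not exceeding $k$, so that $r\ge3$ and $r>k/2$. Let $J=(J_1,\dots,J_t)$ be uniform on $\mathbb F_r^t$. Make each node a linear combination of its parents over $\mathbb F_r$, adding $J_j$ at the top of trek $j$.

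The $t$ endpoints in $A$ are then a linear function of $J$. By the Lindström–Gessel–Viennot lemma, its determinant is a signed sum, over systems of disjoint paths from the tops to these endpoints, of products of edge coefficients. It therefore has degree at most one in each coefficient. It is not the zero polynomial, as setting the coefficients to one on the $A$-sides and zero elsewhere shows. The same holds for $B$.

The product of the two determinants is a nonzero polynomial of degree at most $2<r$ in each variable. So it is nonzero for some choice of coefficients in $\mathbb F_r$. For that choice both $A$ and $B$ determine $J$. ∎

## 4 Examples and intuition

### 4.1 Example 1: Attrition hides an effect

Take $k=4$ and no covariates.

| $y$ | $-1$ | $-1/3$ | $1/3$ | $1$ |
|---|---|---|---|---|
| Probability under treatment | 9/32 | 5/32 | 3/32 | 15/32 |
| Probability under control | 3/32 | 15/32 | 9/32 | 5/32 |
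| Probability of attrition given $y$ | 0 | 2/5 | 0 | 2/5 |

Both arms lose a quarter of their units, and respondents have mean zero in both. Yet $\tau=1/6$. The arms do differ in their observed distributions, but the researcher does not know in which direction to look. With more levels there are more directions, and searching them costs power.

### 4.2 Example 2: A few follow-ups go a long way

Still without covariates, let $d(y)=E[Z\mid Y^*=y]$. Then $\tau=2E[Y^*d(Y^*)]$. Respondents suffice to estimate $d$, because $Z$ and $R$ are independent given $Y^*$. Follow-ups are needed only to average $y\,d(y)$ over the right distribution.

Under the null, the estimate of $d$ has mean square of order $k/n$. Averaging over $m$ fully observed units then adds variance of order $k/(nm)$, which is harmless once $m\ge k$. Proposition 2 makes this intuition rigorous.

### 4.3 Example 3: Other mechanisms allow no such saving

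Let $W$ be an unmeasured fair coin. Let $Y^*\in\{-1,1\}$ have mean $\delta Z$ when $W=1$ and mean $-\delta Z/2$ when $W=0$. Let units drop out with probability $W/2$.

Then $\tau=\delta/2$, while the law of the first-stage data does not depend on $\delta$. Each follow-up contributes Kullback–Leibler divergence at most $\delta^2$. Effects below a constant multiple of $\min\{1,m^{-1/2}\}$ therefore go undetected.

The same law of $(Z,Y^*,R)$ also fits the graph with $Z\to Y^*\to R$ and $Z\to R$. So the saving in Example 2 is lost if treatment acts directly on attrition, or if the outcome and attrition share a hidden parent.

### 4.4 Example 4: Trek separation differs from d-separation

This is a version of the "spider" of Sullivant, Talaska and Draisma (2010). Take a complete DAG on $X_1,\dots,X_4$ and another on $X_5,\dots,X_8$. Let all eight variables point into $X_9$, and let

$$A=\{X_1,\dots,X_4,X_9\},\qquad B=\{X_5,\dots,X_8,X_9\}.$$

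Blocking every back-door path between $Y^*$ and $R$ takes five covariates, namely $X_9$ and one whole group of four. But $(\{X_9\},\{X_9\})$ is a trek separator. The treks $(X_1;\ X_1\to X_9)$ and $(X_5\to X_9;\ X_5)$ show that none is smaller. Thus $t=2$ and $K=k^3$.

## 5 How many attriters must be followed up, and which ones

I first bound what any protocol can achieve, then construct a test, and then combine the two.

**Proposition 1** (Undetectable effects). *Let $k\ge4$ and $\ell=\lfloor k/4\rfloor$. Suppose the covariates can be generated so that some $J\in\{0,1,\dots,L\}$ is a function of $A$ and a function of $B$, with $P(J=j)=\theta/L>0$ for each $j\ge1$. Put $U=L\ell$. Then the minimum detectable effect is at least*

$$\frac\theta8\,\min\Big\{1,\ \frac{\sqrt U}{n\theta},\ \frac1M\Big\}^{1/2} \tag{1}$$

*in each of the following cases:*

*(a) all protocols, if $\theta=L=1$, with $M=m(1+n/\ell)$;*

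*(b) all protocols, if $\theta=1$ and $n\ge U^2$, with $M=m\big(1+8(1+\ell^{-1}\log L)\,n/U\big)$;*

*(c) the random protocol, with $M=m\theta(1+n\theta/U)$.*

*Proof.* **The models.** Label the $2\ell$ largest outcome levels $y_{i,s}$, where $1\le i\le\ell$ and $s=\pm1$. They are positive, and their average $\bar y$ is at least $1/2$. Fix $U$ signs $\sigma_{ji}$ and a number $\delta\in[0,1/2]$.

Draw $R$ independently of $(Z,X)$, with $P(R=1)=1/4$. If $J=0$, put $Y^*=1$. Otherwise draw $I$ uniformly from $\{1,\dots,\ell\}$, and then a sign $S$ with mean $\delta Z\sigma_{JI}$. Put $Y^*=\pm y_{I,S}$, where the sign is a fair coin if $R=0$ and equals $S\sigma_{JI}$ if $R=1$.

This joint law comes from a model on the given DAG. Indeed, the law of $Y^*$ given $(Z,X)$ depends only on $(Z,J)$, hence only on $(Z,A)$. When $J\ge1$, the outcome determines $(I,S)$. The probability of attrition given $(Z,X,Y^*)$ is then $2/5$ if $Y^*$ has sign $S\sigma_{JI}$, and zero otherwise. When $J=0$ it is $1/4$. So it depends only on $(Y^*,B)$ and is at most $1/2$.

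For $\delta=0$ the model is null. In general only attriters with $J\ge1$ contribute to the ATE, and

$$\tau=\tfrac14\,\theta\cdot2\delta\bar y\ \ge\ \theta\delta/4 .$$

Take $\delta^2=\frac14\min\{1,\sqrt U/(n\theta),1/M\}$, and draw $\sigma$ uniformly. Let $P_0$ and $P_1$ be the resulting laws of everything the researcher sees, under parameter $0$ and parameter $\delta$. It suffices to show that their total variation distance is below $0.9$. Count the protocol's own randomization as part of the first-stage data.

**First stage.** Under $P_0$ these data are independent of $\sigma$. Given $\sigma$, a respondent with $J\ge1$ has likelihood ratio $1+\delta ZS\sigma_{JI}$, and every other unit has likelihood ratio one. With $\sigma'$ an independent copy of $\sigma$, the first-stage chi-square divergence satisfies

$$1+\chi^2=E\Big(1+\frac{3\theta\delta^2}{4U}\langle\sigma,\sigma'\rangle\Big)^n\le\exp\Big(\frac{(n\theta\delta^2)^2}{2U}\Big)\le e^{1/8}.$$

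The first-stage total variation distance is thus at most $\frac12\sqrt{\chi^2}<0.2$.

**Second stage.** Let $G_{ji}$ be the sum of $ZS$ over respondents with $(J,I)=(j,i)$. Put $\Gamma_j=\ell^{-1}\sum_iG_{ji}^2$. Given the first stage, the signs $\sigma_{ji}$ are independent under both laws. They are fair under $P_0$. Under $P_1$ their means are $\tanh(G_{ji}\operatorname{artanh}\delta)$, which is at most $\delta|G_{ji}|$ in absolute value because $G_{ji}$ is an integer.

Following up a unit with $J=0$ reveals nothing. Following up a unit with $J=j\ge1$ reveals exactly $(I,\sigma_{jI},S)$. Given the history:

- $I$ is uniform under both laws;
- $\sigma_{jI}$ is either known already or still has its first-stage conditional law, since earlier follow-ups involve only signs that they revealed;
- $S$ has mean zero under $P_0$ and mean $\pm\delta$ under $P_1$, given $I$ and $\sigma_{jI}$.

A sign with mean $x$ has Kullback–Leibler divergence at most $x^2$ from a fair sign. So this follow-up contributes divergence at most $\delta^2(1+\Gamma_j)$.

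I claim that the divergence of the whole second stage, conditional on the first, has $P_0$-expectation at most $\delta^2M$. This follows from the chain rule in each case.

(a) There is one value of $j$, and $E_0\Gamma_1\le n/\ell$.

(b) Every follow-up contributes at most $\delta^2(1+\max_j\Gamma_j)$. Condition on the numbers of respondents in the $U$ cells $(j,i)$, and let $N_*$ be the largest. If $N_*=0$, all $\Gamma_j$ vanish. Otherwise the $G_{ji}$ are independent sums of at most $N_*$ fair signs, so $E_0\exp(G_{ji}^2/4N_*)\le\sqrt2$. Jensen's inequality gives

$$E_0\big[\max_j\Gamma_j\mid\text{counts}\big]\le\frac{4N_*}{\ell}\log\big(L\,2^{\ell/2}\big)\le4N_*\Big(1+\frac{\log L}{\ell}\Big).$$

The variances of the counts sum to at most $n$. Hence $E_0N_*\le n/U+\sqrt n\le2n/U$.

(c) Condition on who dropped out and who was sampled. Each sampled attriter has $J\ge1$ with probability $\theta$, and its $J$ is independent of the respondents' data. Also the conditional mean of each $\Gamma_j$ is at most $n\theta/U$.

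This proves the claim. By the triangle, Pinsker and Jensen inequalities, the total variation distance is at most $0.2+\sqrt{\delta^2M/2}<0.6$. ∎

**Proposition 2** (A matching test). *There is an absolute constant $C_0$ such that, for every outcome-driven attrition DAG and $n\ge C_0D^9$,*

$$n\Delta^2\lesssim1+\min\{\sqrt K,\ K/m\},\qquad n\Delta_{\rm ran}^2\lesssim1+\min\{\sqrt K,\ (K^2/m)^{1/3}\}.$$

*The implied constants are absolute.*

*Proof.* Use three batches of $N=\lfloor n/3\rfloor$ units. The first learns as much about $\pi$ as will be needed from first-stage data. The second compares the arms. The third supplies the follow-ups.

Write $V=(Y^*,A,B)$, which has at most $D$ values $v=(y,a,b)$, called cells. Let $p(v)$, $p(a,b)$ and $p(a)$ denote population probabilities, and let $f(y,a)=P(Y^*=y\mid A=a)$. The graph implies

$$q(v):=P(V=v,R=0)=p(a,b)\,f(y,a)\,\pi(y,b). \tag{2}$$

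**Step 1: Fit the first batch.** Let $\hat q(v)$, $\hat p(a,b)$ and $\hat p(a)$ be its empirical frequencies. Each of these three tables has expected total squared error at most $1/N$. So with probability at least $0.99$, every entry is within $\zeta=20/\sqrt N$ of the truth. From now on, condition on such a first batch.

Put $\gamma=4\zeta D^3$. For $C_0$ large enough, $5D\gamma\le D^{-1/2}/4$. Call $v=(y,a,b)$ *heavy* if

$$\hat q(v)\ge D^{-3}\quad\text{and}\quad\sum_{b'}\hat q(y,a,b')\ge2D^{-2},$$

and *light* otherwise. Light cells have $q(v)\le3D^{-2}$. At a heavy cell, all three empirical frequencies are within a factor $e^{\gamma/2}$ of the truth.

Choose positive numbers $\hat f(y,a)$, numbers $\hat\pi(y,b)\in[1/2,1]$, and probability distributions $\mu,\nu$ such that at every heavy cell

$$\Big|\log\frac{\hat q(v)}{\hat p(a,b)\hat f(y,a)\hat\pi(y,b)}\Big|\le\gamma,\qquad \hat p(a,b)\le2k^t\mu(a)\nu(b). \tag{3}$$

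Such a choice exists by (2) and Lemma 1. For a first batch where none exists, the test accepts.

**Step 2: One unknown remains in each block.** Link two heavy cells if they share $(y,a)$ or share $(y,b)$. Call the connected components *blocks*. Each block $w$ has a single outcome value $y_w$. Define

$$p_w=\sum_{v\in w}p(v),\qquad \hat p_w=\sum_{v\in w}\frac{\hat q(v)}{\hat\pi(y,b)},\qquad \lambda_w=\frac{p_w}{\hat p_w}.$$

By (2) and (3), $|\log(\hat\pi/\pi)-\log(f/\hat f)|\le2\gamma$ at every heavy cell. Hence $\log(\hat\pi/\pi)$ changes by at most $4\gamma$ across a link, and by at most $4D\gamma$ within a block. Now $\lambda_w$ is a weighted average of $(q/\hat q)(\hat\pi/\pi)$ over the block. So its logarithm is within $5D\gamma$ of $\log(\hat\pi/\pi)$ at every cell of $w$. Therefore

$$\lambda_w\asymp1,\qquad\Big|\frac{\lambda_w}{\hat\pi(y,b)}-\frac1{\pi(y,b)}\Big|\lesssim D^{-1/2}\quad\text{for }v\in w. \tag{4}$$

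**Step 3: Trek separation limits the blocks.** Let $\nu_w$ be the sum of $\nu(b)$ over the values $b$ occurring in $w$. Let $\mu_w$ be the sum of $\mu(a)f(y_w,a)$ over the values $a$ occurring in $w$. Different blocks with the same outcome value share no $a$ and no $b$. Hence

$$\sum_w\nu_w\le k,\qquad\sum_w\mu_w\le1.$$

By (3), $p_w\lesssim k^t\mu_w\nu_w$. Cauchy–Schwarz and (4) give

$$\sum_w\sqrt{\hat p_w}\lesssim\sqrt K. \tag{5}$$

Next let $a$ occur in $w$, and consider the cells $(y_w,a,b)$ as $b$ varies. The light ones have $\hat q<D^{-3}$, so their total $q$-mass is at most $2D^{-2}$. The heavy ones all belong to $w$. They have total $\hat q$-mass at least $D^{-2}$, and so total $q$-mass at least $D^{-2}/2$. By (2) and $\pi\in[1/2,1]$, the sum of $p(a,b)$ over the heavy ones is at least $p(a)/10$. Applying (3) yields

$$\hat p(a)\lesssim k^t\mu(a)\nu_w\quad\text{whenever $a$ occurs in $w$.} \tag{6}$$

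**Step 4: Compare the arms.** With $i$ ranging over the second batch, put

$$\hat G_v=\frac1N\sum_iZ_i\mathbf 1\{R_i=0,V_i=v\},\qquad \xi_{iw}=\frac{Z_i\mathbf 1\{R_i=0,V_i\in w\}}{\hat\pi(Y_i^*,B_i)},\qquad \hat H_w=\frac1N\sum_i\xi_{iw}.$$

The infeasible estimator $\tilde\tau=2\sum_vy\hat G_v/\pi(y,b)$ has mean $\tau$ and variance at most $16/N$. By (4),

$$\Big|\tilde\tau-2\sum_wy_w\lambda_w\hat H_w\Big|\lesssim T_1:=D^{-1/2}\sum_{v\text{ heavy}}|\hat G_v|+\sum_{v\text{ light}}|\hat G_v|. \tag{7}$$

In a null model $E\hat G_v^2=q(v)/N$, so $ET_1\lesssim N^{-1/2}$.

Using only the first batch, divide the blocks into two classes $\mathcal S$ and $\mathcal F$, to be specified in Step 8. Let $\tau_{\mathcal S}$ and $\tau_{\mathcal F}$ be the corresponding parts of $2\sum_wy_w\lambda_w\hat H_w$. A unit lies in at most one block. So each part is an average of $N$ independent bounded variables, and has variance $\lesssim1/N$.

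**Step 5: Blocks handled without follow-up.** Put

$$H_w=E\hat H_w,\qquad s^2=\sum_{w\in\mathcal S}\hat p_w,\qquad Q=\sum_{w\in\mathcal S}\frac{H_w^2}{\sqrt{\hat p_w}}.$$

Cauchy–Schwarz and (5) give $(E\tau_{\mathcal S})^2\lesssim Q\sqrt K$. The statistic

$$T_2=\frac1{N(N-1)}\sum_{i\ne j}\sum_{w\in\mathcal S}\frac{\xi_{iw}\xi_{jw}}{\sqrt{\hat p_w}}$$

has mean $Q$. Since $E\xi_{iw}^2\lesssim\hat p_w$ and the blocks are disjoint, the variance formula for a U-statistic gives

$$\operatorname{Var}T_2\lesssim\frac1N\sum_{w\in\mathcal S}H_w^2+\frac{s^2}{N^2}\le\frac{sQ}N+\frac{s^2}{N^2}.$$

In a null model $Q=0$, so $ET_2^2\lesssim s^2/N^2$. In any model, Chebyshev's inequality gives $T_2\ge Q/2-O(s/N)$ with probability at least $0.995$.

**Step 6: Blocks handled by follow-up.** Select each unit of the third batch independently with probability $e(A_i)$, where the function $e$ depends only on the first batch. Follow up the selected attriters. Let $e_w$ be the least value of $e(a)$ over the $a$ occurring in $w$. Define

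$$\beta=\sum_{w\in\mathcal F}\frac1{Ne_w},\qquad T_3=\sum_{w\in\mathcal F}\frac{\hat H_w^2}{Ne_w\hat p_w},$$

$$T_4=\frac2N\sum_{i\text{ selected}}\ \sum_{w\in\mathcal F}\frac{\mathbf 1\{V_i\in w\}\,y_w\hat H_w}{e(A_i)\,\hat p_w}.$$

Given the first two batches, $T_4$ has mean $\tau_{\mathcal F}$ and variance $\lesssim T_3$. In a null model $E\hat H_w^2\lesssim\hat p_w/N$ and $E\tau_{\mathcal F}=0$. So there $ET_3\lesssim\beta/N$ and $ET_4^2\lesssim(1+\beta)/N$.

Each choice of $e$ below fits within the protocol with probability at least $0.995$. When it does not, the test accepts without computing $T_4$.

**Step 7: The test.** Reject if any of the following holds:

$$T_1>\frac C{\sqrt N},\qquad T_2>\frac{Cs}N,\qquad T_3>\frac{C\beta}N,\qquad T_4^2>\frac{C(1+\beta)}N.$$

For a large absolute constant $C$, Markov's inequality bounds the null probability of each event by $0.005$. Including Step 1, the size is at most $0.03$.

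In any model, each of the following five events has probability at least $0.995$:

- the selection fits within the protocol;
- $|\tilde\tau-\tau|\lesssim N^{-1/2}$;
- $|\tau_{\mathcal S}-E\tau_{\mathcal S}|\lesssim N^{-1/2}$;
- $T_2\ge Q/2-O(s/N)$;
- $|T_4-\tau_{\mathcal F}|\lesssim\sqrt{T_3}$.

If all five occur and the test accepts, then $Q\lesssim s/N$ and $\tau_{\mathcal F}^2\lesssim(1+\beta)/N$. Together with (7) this gives

$$N\tau^2\lesssim1+s\sqrt K+\beta. \tag{8}$$

Any larger effect is therefore detected with probability at least $0.965$.

**Step 8: Three designs.**

*No follow-up.* Put every block in $\mathcal S$ and take $e=0$. Then $s^2\le2$ and $\beta=0$, so the right side of (8) is $\lesssim\sqrt K$. This test can be used under any protocol.

*Targeted follow-up, $m\ge1$.* Put every block in $\mathcal F$, and let $m'=\min\{m,K\}$. For $a$ occurring in a heavy cell take

$$e(a)=\frac{m'\mu(a)}{400N\hat p(a)},$$

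and otherwise take $e(a)=0$. Then $e\le D^4/N\le1$. The expected number selected is at most $m/200$, so the budget is exceeded with probability at most $0.005$. By (6),

$$\beta\lesssim\frac{k^t}{m'}\sum_w\nu_w\le\frac K{m'}\le1+\frac Km .$$

*Random follow-up, $m\ge1$.* Represent the random protocol by giving all units independent uniform labels in $[0,1]$ and pursuing the $m$ attriters with the smallest labels. Select the third-batch units whose labels are below $e=m/(200n)$. With probability at least $0.995$, at most $m$ of the $n$ labels are that small. In that case every selected attriter is pursued.

Put $x=(Km^4)^{-1/3}$, and let $\mathcal F$ consist of the blocks with $\hat p_w\ge x$. By (5), $|\mathcal F|\lesssim\sqrt{K/x}$ and $s^2\lesssim\sqrt{Kx}$. Since $\beta\lesssim|\mathcal F|/m$, both $\beta$ and $s\sqrt K$ are $\lesssim(K^2/m)^{1/3}$. ∎

**Theorem 1** (The best protocol). *For every outcome-driven attrition DAG, every $k\ge2$, every $n\ge C_0D^9$ and every $0\le m\le n$,*

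$$\Delta(n,m)\asymp\frac1{\sqrt n}\Big(1+\min\big\{K^{1/4},\ \sqrt{K/m}\big\}\Big).$$

*Proof.* The upper bound is Proposition 2.

For the lower bound, first take no attrition and $Y^*\in\{-1,1\}$ with mean $\delta Z$. The divergence from the null is at most $n\delta^2$, so $\Delta\gtrsim n^{-1/2}$. This settles $k<4$, where $K$ is bounded in terms of $t$.

For $k\ge4$, apply Proposition 1(b) to the variable $J$ of Lemma 2. Here $U\asymp K$, $U^2\le n$, and $\ell^{-1}\log L\le t\,\ell^{-1}\log k\lesssim1$. Hence $M\lesssim mn/K$, and (1) gives $n\Delta^2\gtrsim\min\{\sqrt K,K/m\}$. ∎

**Theorem 2** (The random protocol). *Under the conditions of Theorem 1,*

$$\Delta_{\rm ran}(n,m)\lesssim\frac1{\sqrt n}\Big(1+\min\big\{K^{1/4},\ (K^2/m)^{1/6}\big\}\Big).$$

*For the DAG of Example 4 the reverse inequality also holds.*

*Proof.* The upper bound is Proposition 2. In Example 4, where $K=k^3$, the bound $\Delta_{\rm ran}\ge\Delta\gtrsim n^{-1/2}$ settles the cases $k<4$ and $m>K^2$.

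Otherwise fix an integer $h$ with $1\le h\le K$. Let $X_1$ and $X_5$ be uniform modulo $k-1$. Let $(X_2,X_3,X_4)$ and $(X_6,X_7,X_8)$ be uniform on the same set of $h$ triples. Make these four draws independent.

If the two triples agree, let $X_9=X_1+X_5$ modulo $k-1$, and let $J$ record $X_1$, $X_5$ and the common triple. If they differ, let $X_9=k-1$ and $J=0$. Each of $A$ and $B$ determines $J$. Moreover $\theta=1/h$, $L=(k-1)^2h$ and $U\asymp Kh$.

Since $n\theta\ge U$, Proposition 1(c) gives

$$n\Delta_{\rm ran}^2\gtrsim\min\{\theta\sqrt U,\ U/m\}\asymp\min\{\sqrt{K/h},\ Kh/m\}.$$

For $m\le\sqrt K$ take $h=1$, which gives $\sqrt K$. For $\sqrt K<m\le K^2$ take $h=\lceil(m^2/K)^{1/3}\rceil$. Both terms then have order $(K^2/m)^{1/3}$. ∎

| Number of follow-ups | Best protocol, every graph | Random protocol, Example 4 |
|---|---|---|
| $m\le\sqrt K$ | $K^{1/4}$ | $K^{1/4}$ |
| $\sqrt K\le m\le K$ | $(K/m)^{1/2}$ | $(K^2/m)^{1/6}$ |
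| $K\le m\le K^2$ | $1$ | $(K^2/m)^{1/6}$ |
| $m\ge K^2$ | $1$ | $1$ |

Table 1: Order of $\sqrt n$ times the minimum detectable effect, for the models of Definition 1 and $n\ge C_0D^9$. In Example 4, restoring the usual rate takes order $k^3$ targeted follow-ups or order $k^6$ random ones.

### 5.1 Diagnosis

Testing whether treatment affects attrition does not expose the alternatives in Proposition 1. In each of them $R$ is independent of $(Z,X)$, so attrition rates agree across arms in every covariate stratum.

Those models are not stable in the sense that Martel García uses to justify this diagnostic. Assuming stability nevertheless leaves the lower bounds intact. For fixed $n$, the rejection probability of any protocol and test is continuous in the conditional probability tables, and so is the ATE. The proofs use finitely many models, all with finite state spaces. The bounds therefore survive restriction to dense sets of null and alternative models. Stable tables are dense (Meek 1995), where null models are referred to the graph without $Z\to Y^*$.

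Finally, part of the lower bound needs no restriction on $n$.

**Corollary 1** (Finely measured outcomes). *For every outcome-driven attrition DAG, every $k\ge4$ and all $n$ and $m$,*

$$\Delta(n,m)\gtrsim\min\Big\{1,\ \frac{k^{1/4}}{\sqrt n},\ \sqrt{\frac{\min\{k,n\}}{nm}}\Big\}.$$

*If also $k\ge n^2$, then $\Delta(n,m)\asymp\min\{1,m^{-1/2}\}$.*

*Proof.* Apply Proposition 1(a) with $J=1$. For the upper bound, $\Delta\le2$ always. When $m\ge1$, follow up the attriters among the first $m$ units, average $2ZY^*$ over those $m$ units, and apply Chebyshev's inequality. ∎

## 6 Discussion

Under this mechanism the follow-up sample has a narrow job. It does not have to compare the arms, since respondents do that. It only has to tell the researcher how to weight the differences that respondents display. This is why its required size depends on the graph and the number of levels, and not on $n$. The targeted protocol chooses attriters by their value of $A$ alone and needs a single round. The lower bound shows that sequential choice cannot improve its order.

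The results have limits. They concern the null of no effect on the outcome's conditional distribution, and do not give root-$n$ estimation of a large effect. They are worst-case statements, and the hardest cases can involve covariates that determine one another. Particular populations may be much easier. The threshold $C_0D^9$ and the constants have not been optimized, so the test is a proof of attainability more than a field procedure.

Post-treatment covariates, hidden parents of $Y^*$ or $R$, and unsuccessful follow-ups are outside the theorems. For the random protocol, Theorems 1 and 2 bracket the answer on every graph, but I have not determined its exact order graph by graph.

## 7 Conclusion

When the outcome causes attrition, a null effect is identified, but confirming it has a price. For the models of Definition 1 and large samples, that price is set by $K=k^{t+1}$, where $t$ is a trek separation number. Without follow-up, the worst-case minimum detectable effect is inflated by a factor of order $K^{1/4}$. Order $K$ well-chosen follow-ups remove the inflation, and no protocol does so with fewer. Choosing the attriters at random can square the number required.

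## References

Chan, S.-O., I. Diakonikolas, G. Valiant and P. Valiant. 2014. "Optimal Algorithms for Testing Closeness of Discrete Distributions." *ACM-SIAM Symposium on Discrete Algorithms*.

Coppock, A., A. S. Gerber, D. P. Green and H. L. Kern. 2017. "Combining Double Sampling and Bounds to Address Nonignorable Missing Outcomes in Randomized Experiments." *Political Analysis* 25(2):188–206.

d'Haultfœuille, X. 2010. "A New Instrumental Method for Dealing with Endogenous Selection." *Journal of Econometrics* 154(1):1–15.

Didelez, V., S. Kreiner and N. Keiding. 2010. "Graphical Models for Inference Under Outcome-Dependent Sampling." *Statistical Science* 25(3):368–387.

Evans, R. J. 2012. "Graphical Methods for Inequality Constraints in Marginalized DAGs." *IEEE International Workshop on Machine Learning for Signal Processing*.

Finkelstein, N., B. Zjawin, E. Wolfe, I. Shpitser and R. W. Spekkens. 2021. "Entropic Inequality Constraints from e-Separation Relations in Directed Acyclic Graphs with Hidden Variables." *Uncertainty in Artificial Intelligence*.

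Hansen, M. H. and W. N. Hurwitz. 1946. "The Problem of Non-Response in Sample Surveys." *Journal of the American Statistical Association* 41:517–529.

Hernán, M. A. 2017. "Invited Commentary: Selection Bias Without Colliders." *American Journal of Epidemiology* 185(11):1048–1050.

Koetter, R. and M. Médard. 2003. "An Algebraic Approach to Network Coding." *IEEE/ACM Transactions on Networking* 11(5):782–795.

Levis, A. W., R. Mukherjee, R. Wang and S. Haneuse. 2022. "Double Sampling and Semiparametric Methods for Informatively Missing Data." arXiv preprint.

Martel García, F. 2013. "When and Why is Attrition a Problem in Randomized Controlled Experiments and How to Diagnose It." Working paper, draft of January 20.

Meek, C. 1995. "Strong Completeness and Faithfulness in Bayesian Networks." *Uncertainty in Artificial Intelligence*.

Mohan, K. and J. Pearl. 2014. "Graphical Models for Recovering Probabilistic and Causal Queries from Missing Data." *Advances in Neural Information Processing Systems* 27.

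Nabi, R., R. Bhattacharya and I. Shpitser. 2020. "Full Law Identification in Graphical Models of Missing Data: Completeness Results." *International Conference on Machine Learning*.

Paninski, L. 2008. "A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data." *IEEE Transactions on Information Theory* 54(10):4750–4755.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart. 2009. "Semiparametric Minimax Rates." *Electronic Journal of Statistics* 3:1305–1321.

Sullivant, S., K. Talaska and J. Draisma. 2010. "Trek Separation for Gaussian Graphical Models." *Annals of Statistics* 38(3):1665–1685.

Valiant, G. and P. Valiant. 2017. "An Automatic Inequality Prover and Instance Optimal Identity Testing." *SIAM Journal on Computing* 46(1):429–455.

Zuo, S., Y. Wang and F. Yang. 2026. "Identification and Estimation of the Conditional Average Treatment Effect with Nonignorable Missing Covariates, Treatment, and Outcome." arXiv:2602.19378.
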